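# Optimal Memoryless Voting for the Distributed Lion Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distributed Lion optimizer on heterogeneous data when each coordinate is decided by a memoryless vote: each of $n$ nodes sends one of $q$ symbols, and the server answers with one sign. First, we show that one-bit majority vote with a random quota has no error floor and attains the $\ell_1$ rate $\mathcal O(d^{1/2}T^{-1/2}+d^{3/4}(nT)^{-1/4})$ in dimension $d$ after $T$ rounds. Next, we give a modular vote with $\frac12\log_2 n+\mathcal O(1)$ bits. It recovers the full-precision rates up to a logarithm, including the variance-reduced rate $d^{1/2}(nT)^{-1/3}$, with no bound on the gradients or the heterogeneity. Our main result is a lower bound over all voting schemes, showing that none does substantially better than these two. For one-bit votes, our rate is optimal up to a logarithm unless the target accuracy is exponentially small in $n$. For unbounded heterogeneity, there is an all-or-nothing transition at $\frac12\log_2 n$ bits.

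## 1 Introduction

The Lion optimizer (Chen et al., 2023) moves each coordinate by the sign of a momentum estimate, which makes it a natural choice when communication is expensive. We consider the distributed problem

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x)=\frac1n\sum_{j=1}^n f_j(\mathbf x),$$

where $f$ is smooth and non-convex, and node $j$ sees stochastic gradients of its own function $f_j$.

When nodes send their estimates $\mathbf v_t^j$ in full precision, Jiang and Zhang (2025) prove the $\ell_1$ rates $\mathcal O(d^{1/2}(nT)^{-1/4})$ and, with variance reduction, $\mathcal O(d^{1/2}(nT)^{-1/3})$. To use one bit in both directions, they move along $Q_2(\frac1n\sum_jQ_1(\mathbf v_t^j))$, where $Q_1$ is an unbiased random sign. Taking $Q_2$ to be majority vote gives $\mathcal O(d^{1/2}T^{-1/2}+dn^{-1/2})$, which has an error floor. Taking $Q_2$ to be another unbiased sign gives $\mathcal O(d^{1/4}T^{-1/4})$ with variance reduction, which does not improve with $n$. (The proof of this last bound controls the $\ell_2$-norm, so we compare with it in that norm.) Both results require bounded gradients.

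Jiang et al. (2026) show that majority vote does have a floor, and obtain a $T^{-1/3}$ rate by replacing the vote with a gradient tracker stored on the server. It remained open what voting itself can achieve. Can another pair $(Q_1,Q_2)$ give both convergence and linear speedup? Can it benefit from variance reduction, or work without a gradient bound?

We answer these questions for ballots with $q$ symbols. The answer depends on

$$\rho=\Big(\frac q\pi\sin\frac\pi q\Big)^n=e^{-\Theta(n/q^2)},$$

which equals $(2/\pi)^n$ for one-bit ballots. Let $L$ be the smoothness constant, $\Delta$ the initial gap, and $G$ a bound on the local partial derivatives. With exact gradients, and in the parameter range of Theorem 4, the best voting scheme needs

$$\frac{dL\Delta}{\epsilon^2}\left(1+\min\left\{\frac{d^2G^2}{nq^2\epsilon^2},\ \frac1{\rho^2}\right\}\right)$$

rounds to reach $\ell_1$ accuracy $\epsilon$. Our upper and lower bounds match this expression up to logarithms and, in the exponential branch, a factor $nq^2$.

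Our contributions are the following.

- We remove the floor of one-bit majority vote by changing only its quota. The resulting $\ell_2$ rate is $\mathcal O(d^{1/2}T^{-1/2}+d^{1/4}(nT)^{-1/4})$, which has linear speedup and uses no variance reduction.
- We introduce a modular vote with $\lceil\frac12\log_2n\rceil+1$ bits that attains both full-precision rates up to a logarithm, under arbitrary heterogeneity. A variant uses only $d$ bits per message in total.
- We prove a nearly matching lower bound for arbitrary ballots and server rules, with shared randomness allowed. It shows that the $T^{-1/4}$ rate and the bounded gradient assumption are inherent to one-bit voting, unless the horizon is exponential in $n$.

## 2 Related work

### 2.1 Lion and sign-based methods

Dong et al. (2024) analyze centralized Lion, and Liu et al. (2024) propose a distributed version with binary messages. Majority vote comes from Bernstein et al. (2018). For heterogeneous data, Chen et al. (2020) and Jin et al. (2020) randomize the local signs. Sun et al. (2023) add momentum, and Jiang et al. (2024) add the STORM estimator of Cutkosky and Orabona (2019). These works analyze particular ballots and rules. We know of no earlier lower bound over all of them.

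### 2.2 Compression with memory

Error feedback corrects compression errors by storing them (Karimireddy et al., 2019; Tang et al., 2019). The DVR-Sign method of Jiang et al. (2026) accumulates compressed increments on the server. With a compressor of relative variance $\omega$, its $\ell_1$ rate is $\mathcal O(\sqrt{d/T}+\sqrt d\,((1+\omega)/(nT))^{1/3})$, assuming bounded second moments of the local gradients. For scaled signs, they have $1+\omega=d$. Our schemes store nothing beyond the optimizer's own variables, and the modular vote needs no bound on the local gradients.

### 2.3 Dithering and modular sums

Our upper bounds use two known tools. The first is subtractive dithering, which makes the rounding error independent of the input (Schuchman, 1964). Ben-Basat et al. (2021) study its one-bit form, and Hegazy et al. (2024) apply it to federated averaging. The second is modular arithmetic, which allows a sum to be decoded without decoding its terms (Körner and Marton, 1979; Bonawitz et al., 2019).

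On the lower bound side, Buhrman et al. (1999) show that exactly computing a certain modular sum takes about $\log n$ bits per player. The factor $(2/\pi)^n$ appears in the Bell inequality of Żukowski (1993), which concerns the product of $n$ one-bit outputs. Theorem 3 treats every server rule and alphabet, and inputs in a bounded interval.

## 3 Distributed Lion with memoryless voting

### 3.1 Assumptions

We write $\|\cdot\|$ for the $\ell_2$-norm and $\zeta_j(\mathbf x;\xi)=\nabla f_j(\mathbf x;\xi)-\nabla f_j(\mathbf x)$. Samples are independent across nodes and rounds. From here on, $\mathcal O$, $\Omega$ and $\Theta$ hide only absolute constants.

**Assumption 1.** The function $f$ is $L$-smooth, and $f(\mathbf x_1)-\inf f\le\Delta$.

**Assumption 2.** On each node, $\mathbb E\,\zeta_j(\mathbf x;\xi)=0$ and $\mathbb E\|\zeta_j(\mathbf x;\xi)\|^2\le\sigma^2$.

**Assumption 3.** On each node, $\mathbb E\|\zeta_j(\mathbf x;\xi)-\zeta_j(\mathbf x';\xi)\|^2\le L^2\|\mathbf x-\mathbf x'\|^2$.

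**Assumption 4.** On each node, $\|\nabla f_j(\mathbf x;\xi)\|_\infty\le G$.

**Remark:** Assumption 3 follows from the usual average smoothness condition and is used only for variance reduction.

### 3.2 Voting schemes and the algorithm

**Definition 1.** A *$q$-ary voting scheme* consists of a random seed $\omega$ and measurable maps $Q^1,\dots,Q^n,Q^0$. On input $\mathbf y\in\mathbb R^n$, node $j$ casts the ballot $c_j=Q^j(y_j,\omega)\in\{0,\dots,q-1\}$, and the server returns $s=Q^0(c_1,\dots,c_n,\omega)\in\{-1,1\}$. The *response* of the scheme is $H(\mathbf y)=\mathbb E\,s$. The scheme is *monotone* if $H$ is nondecreasing in each argument.

Private randomness is a special case, and both rules of Jiang and Zhang (2025) are monotone schemes with $q=2$. We write $\bar y=\frac1n\sum_jy_j$.

Algorithm 1 combines an arbitrary scheme with the estimators of their full-precision method. We set the weight decay to zero, a value that all their theorems allow. Seeds are drawn afresh in each round and may be shared among coordinates.

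> **Algorithm 1: Distributed Lion with voting** (v1: original estimator, v2: variance reduction)
>
> **Input:** a voting scheme, momentum parameters $\beta_1,\beta_2\in(0,1]$, step size $\eta$, initial batch size $B_0\ge1$.
>
> Each node sets $\mathbf v_1^j=\mathbf m_1^j$ to the mean of $B_0$ stochastic gradients at $\mathbf x_1$. For $t=1,\dots,T$:
>
> 1. If $t\ge2$, node $j$ computes $\mathbf g_t^j=\nabla f_j(\mathbf x_t;\xi_t^j)$. It sets $\mathbf r_t^j=0$ in (v1) and $\mathbf r_t^j=\mathbf g_t^j-\nabla f_j(\mathbf x_{t-1};\xi_t^j)$ in (v2), and updates
> $$\mathbf v_t^j=(1-\beta_1)(\mathbf m_{t-1}^j+\mathbf r_t^j)+\beta_1\mathbf g_t^j,\qquad \mathbf m_t^j=(1-\beta_2)(\mathbf m_{t-1}^j+\mathbf r_t^j)+\beta_2\mathbf g_t^j.$$
> 2. For each coordinate $i$, the scheme maps $([\mathbf v_t^1]_i,\dots,[\mathbf v_t^n]_i)$ to $[\mathbf s_t]_i$.
> 3. Update $\mathbf x_{t+1}=\mathbf x_t-\eta\,\mathbf s_t$.

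Let $\bar{\mathbf v}_t=\frac1n\sum_j\mathbf v_t^j$, and let $\mathbf h_t$ be the conditional mean of $\mathbf s_t$ given everything before the vote. Define

$$\mathcal G_p=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\mathbf x_t)\|_p,\qquad \mathcal E=\frac1T\sum_{t=1}^T\mathbb E\|\bar{\mathbf v}_t-\nabla f(\mathbf x_t)\|^2,\qquad \mathcal H=\frac1T\sum_{t=1}^T\mathbb E\|\mathbf h_t\|^2\le d.$$

**Lemma 1.** *Under Assumptions 1 and 2, with $\beta_1\le\sqrt{\beta_2}$, every scheme satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\langle\nabla f(\mathbf x_t),\mathbf h_t\rangle\le\Gamma:=\frac\Delta{\eta T}+L\eta d.\tag{1}$$

*Version (v1) satisfies*

$$\mathcal E\le8\left(\frac{\sigma^2}{nB_0\beta_2T}+\frac{\beta_2\sigma^2}n+\frac{L^2\eta^2d}{\beta_2}+\frac{L^2\eta^2\mathcal H}{\beta_2^2}\right).\tag{2}$$

*If Assumption 3 also holds, version (v2) satisfies*

$$\mathcal E\le8\left(\frac{\sigma^2}{nB_0\beta_2T}+\frac{\beta_2\sigma^2}n+\frac{L^2\eta^2d}{n\beta_2}\right).\tag{3}$$

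**Remark:** The standard momentum bound has $d$ in place of $\mathcal H$. Near a stationary point the votes are almost fair coins, so $\mathcal H\ll d$. This is how Theorem 1 avoids the $T^{-1/5}$ term that Jiang and Zhang (2025) obtain without variance reduction.

## 4 Two voting schemes and their convergence guarantees

Both schemes use independent dithers $u_1,\dots,u_n$, uniform on $[0,1)$ and known to the server through a common seed. For any real numbers $a_j$, the fractional part of $a_j+u_j$ is uniform. Therefore

$$\lfloor a_j+u_j\rfloor-u_j+\tfrac12=a_j+U_j,\tag{4}$$

where the $U_j$ are independent and uniform on $(-\frac12,\frac12]$, whatever the $a_j$ are.

### 4.1 Majority vote with a random quota

Fix $\delta\ge2G/(q-1)$. For inputs in $[-G,G]$, the *quota vote* is

$$c_j=\Big\lfloor\frac{y_j}\delta+\frac{q-1}2+u_j\Big\rfloor,\qquad s=\operatorname{sign}\Big(\sum_jc_j-\sum_ju_j-\frac{n(q-2)}2\Big).$$

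When $q=2$ and $\delta=2G$, the value $2c_j-1$ is the usual unbiased sign of $y_j$. The only change from majority vote is that the number of positive ballots is compared with $\sum_ju_j$ instead of $n/2$. By (4),

$$s=\operatorname{sign}\Big(\bar y+\frac\delta n\sum_jU_j\Big).\tag{5}$$

The noise in (5) is symmetric, so the response always has the sign of $\bar y$.

**Theorem 1.** *Under Assumptions 1, 2 and 4, run Algorithm 1 (v1) with the quota vote, $\beta_1\le\sqrt{\beta_2}$, and*

$$\delta=\max\Big\{\frac{2G}{q-1},\frac\sigma{\sqrt d}\Big\},\quad\eta=\sqrt{\frac\Delta{LdT}},\quad\beta_2=\min\Big\{1,\frac{70L\eta\sqrt n}\delta\Big\},\quad B_0\ge\frac{\sigma^2}{nL\Delta}.$$

*With $V=\sigma^2+dG^2/q^2$, we have*

$$\mathcal G_1=\mathcal O\left(\sqrt{\frac{dL\Delta}T}+\sqrt d\Big(\frac{L\Delta V}{nT}\Big)^{1/4}\right),\qquad\mathcal G_2=\mathcal O\left(\sqrt{\frac{dL\Delta}T}+\Big(\frac{L\Delta V}{nT}\Big)^{1/4}\right).$$

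**Remark:** Access to the dithers is what makes the vote exact. Suppose the server sees only independent unbiased signs. Then $H$ is a polynomial of degree at most one in each $y_j$. If $\bar yH(\mathbf y)\ge0$ on $[-G,G]^n$, then $H$ vanishes on $\{\bar y=0\}$ and is divisible by $\bar y$. The quotient has degree zero in every variable, so $H=c\,\bar y/G$ with $0\le c\le1$. This response is no stronger than that of copying one random node's ballot, in analogy with the random dictatorship theorem of Gibbard (1977).

### 4.2 The modular vote

To remove the dependence on $G$, we let the ballots wrap around. Fix $0<R_0<R_1$. The seed contains a scale $R$, with $\ln R$ uniform on $[\ln R_0,\ln R_1]$, and a frequency $\kappa$, exponential with mean $1/R$. The *modular vote* is

$$c_j=\Big\lfloor\frac{q\kappa y_j}{2\pi n}+u_j\Big\rfloor\bmod q,\qquad\Phi=\frac{2\pi}q\sum_j\Big(c_j-u_j+\frac12\Big),\qquad\Pr(s=1\mid\Phi)=\frac{1+\sin\Phi}2.$$

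**Theorem 2.** *Under Assumptions 1 and 2, run Algorithm 1 with the modular vote. Let $\tau=L\Delta/T$, and set $R_0=\sqrt{\tau/d}$, $R_1=12\sqrt{L\Delta T}$, $\eta=\nu\sqrt{\Delta/(LdT)}$ and $\beta_1\le\sqrt{\beta_2}$.*

1. *With $\nu=\min\{1,(n\tau/\sigma^2)^{1/4}\}$, $\beta_2=\nu^2$ and $B_0\ge\sigma^2/(nL\Delta)$, version (v1) ensures*
$$\mathcal G_1=\mathcal O\left(\frac{\sqrt d\,\ln(2dT)}\rho\left[\sqrt{\frac{L\Delta}T}+\Big(\frac{L\Delta\sigma^2}{nT}\Big)^{1/4}\right]\right).$$
2. *If Assumption 3 also holds, then with $\nu=\min\{1,(n^2\tau/\sigma^2)^{1/6}\}$, $\beta_2=\nu^4/n$ and $B_0\ge\sigma^2/(\nu^2L\Delta)$, version (v2) ensures*
$$\mathcal G_1=\mathcal O\left(\frac{\sqrt d\,\ln(2dT)}\rho\left[\sqrt{\frac{L\Delta}T}+\Big(\frac{L\Delta\sigma}{nT}\Big)^{1/3}\right]\right).$$

*If $q\ge2\sqrt n$, then $\rho\ge1/2$.*

**Remark:** The server needs only $\sum_jc_j\bmod q$. In an all-reduce, every partial sum therefore fits in $\lceil\frac12\log_2n\rceil+1$ bits. For large $n$, this is about half of what is needed to count $n$ one-bit ballots.

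**Remark:** Let $b=\lceil\log_2q\rceil\le d$. Split the coordinates into $k\le2b$ groups of size at most $d/b$. In each round, vote on one uniformly chosen group and give the other coordinates fair random signs. Every message then has at most $d$ bits. The response is divided by $k$, so the proof of Theorem 2 applies with $\rho/k$ in place of $\rho$. The next section shows that spending the same $d$ bits as one bit on each coordinate cannot achieve this.

## 5 Lower bounds for all voting schemes

### 5.1 The limit of a single vote

Let $\mathcal Z=\{\mathbf z\in[-G/2,G/2]^n:\sum_jz_j=0\}$. An input $\mathbf z+\theta\mathbf 1$ with $\mathbf z\in\mathcal Z$ has mean exactly $\theta$.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. If $n\ge5q^2\ln q$, there is a random vector $\mathbf z\in\mathcal Z$, with the same law as $-\mathbf z$, such that every $q$-ary scheme and every $|\theta|\le G/2$ satisfy*

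$$\big|\mathbb EH(\mathbf z+\theta\mathbf 1)-\mathbb EH(\mathbf z)\big|\le A(\theta):=C_0\,q\sqrt n\left(\frac{|\theta|\sqrt{\ln q}}G+\rho\right).$$

**Remark:** The two terms correspond to the two schemes of Section 4. The quota vote responds with strength $\Theta(\min\{1,q\sqrt n|\theta|/G\})$. The modular vote with the fixed frequency $\pi/(2|\theta|)$ responds with strength $\rho$.

### 5.2 The limit of optimization by voting

Theorem 3 bounds only an average response. For each fixed $\mathbf z$, a scheme might still oscillate strongly near $\theta=0$ and trap the iterate close to a stationary point. To rule this out, we show that a strong vote in the wrong direction on one coordinate can carry the minimizer away from another coordinate.

Call an instance *simple* if its gradients are exact, Assumption 1 holds, and each $f_j-f$ is linear. In a simple instance every $f_j$ is $L$-smooth, and Assumptions 2 and 3 hold with $\sigma=0$.

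**Theorem 4.** *There is an absolute constant $C_1$ with the following property. Let $d\ge2$, $n\ge5q^2\ln q$ and $0<\epsilon\le dG/20$. Let $\min\{1,A(10\epsilon/d)\}\le a\le1$ and $\ell=\ln(e/a)$, and suppose that*

$$\frac{dL\Delta}{\epsilon^2}\ge C_1\,\ell\,(1+a^2T).\tag{6}$$

*Then for every $q$-ary scheme and all $\eta,\beta_1,\beta_2,B_0$, there is a simple instance satisfying Assumption 4 on which Algorithm 1 (v2) has $\mathcal G_1>\epsilon$. For monotone schemes, the same conclusion holds with $\ell=1$, for both (v1) and (v2).*

**Remark:** Take $q=2$, $n\ge14$, $dG(2/\pi)^n\le\epsilon\le dG/20$ and $dL\Delta/\epsilon^2\ge2C_1\ell$. Then accuracy $\epsilon$ requires

$$T=\Omega\left(\frac1\ell\left[\frac{dL\Delta}{\epsilon^2}+\frac{d^3G^2L\Delta}{n\epsilon^4}\right]\right),\qquad \ell=\mathcal O\Big(\ln\frac{dG}\epsilon\Big).$$

Under Assumption 4 we may take $\sigma^2\le dG^2$. The $\ell_1$ bound of Theorem 1 is therefore optimal in $d,n,G,L,\Delta$ and $\epsilon$ in this range. It is tight up to a constant among monotone one-bit schemes, and up to the factor $\ell$ among all one-bit schemes run with (v2).

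Letting $G$ grow gives the transition at $\frac12\log_2n$ bits.

**Corollary 1.** *Let $d\ge2$, let $T$ exceed an absolute constant, and consider Algorithm 1 (v2) on simple instances with no gradient bound.*

1. *If $q\ge2\sqrt n$, the modular vote ensures $\mathcal G_1=\mathcal O(\sqrt{dL\Delta/T}\,\ln(2dT))$.*
2. *If $q\le\sqrt{n/(5\ln(nT))}$, every scheme with any parameters has $\mathcal G_1=\Omega(\sqrt{dL\Delta/\ln T})$ on some instance.*

**Remark:** The initial point already satisfies $\|\nabla f(\mathbf x_1)\|_1\le\sqrt{2dL\Delta}$. Removing $\frac12\log_2\ln(nT)+\mathcal O(1)$ bits thus turns the full-precision rate into almost no progress.

## 6 Conclusion

We have nearly determined the power of memoryless voting for distributed Lion. A random quota gives one-bit majority vote convergence with linear speedup. A modular vote with about $\frac12\log_2n$ bits gives the full-precision rates, up to a logarithm, under arbitrary heterogeneity. No other scheme improves substantially on these two.

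The lower bound concerns a constant step size and one coordinate-wise scheme used with fresh seeds. For non-monotone schemes, it loses a logarithm and is proved only for (v2). Removing these restrictions remains open.

## Appendix A. Proof of Lemma 1

Smoothness gives $f(\mathbf x_{t+1})\le f(\mathbf x_t)-\eta\langle\nabla f(\mathbf x_t),\mathbf s_t\rangle+L\eta^2d/2$. Taking expectations and summing proves (1).

**Version (v1).** Let $J$ equal $0$ with probability $\beta_1$, and otherwise be geometric on $\{1,2,\dots\}$ with parameter $\beta_2$. Then $\mathbb EJ\le1/\beta_2$ and $\mathbb EJ^2\le2/\beta_2^2$. Unrolling the recursion gives

$$\bar{\mathbf v}_t=\sum_{k\ge0}\Pr(J=k)\,\bar{\mathbf g}_{t-k}.$$

Here $\bar{\mathbf g}_t=\frac1n\sum_j\mathbf g_t^j$, $\bar{\mathbf g}_1=\bar{\mathbf v}_1$, and indices below $1$ are read as $1$. We split $\bar{\mathbf v}_t-\nabla f(\mathbf x_t)$ into a noise part and a lag part.

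The noise part is a weighted sum of the martingale differences $\bar{\mathbf g}_r-\nabla f(\mathbf x_r)$. Its second moment is at most

$$(\beta_1^2+\beta_2)\frac{\sigma^2}n+\Pr(J\ge t-1)\frac{\sigma^2}{nB_0}.$$

Since $\sum_t\Pr(J\ge t-1)\le2/\beta_2$, the average over $t$ is at most $2\beta_2\sigma^2/n+2\sigma^2/(nB_0\beta_2T)$.

The lag part is $\sum_k\Pr(J=k)(\nabla f(\mathbf x_{t-k})-\nabla f(\mathbf x_t))$. The vectors $\mathbf s_r-\mathbf h_r$ are martingale differences with second moment at most $d$. Hence

$$\frac1T\sum_{t=1}^T\mathbb E\|\mathbf x_t-\mathbf x_{t-k}\|^2\le2\eta^2(kd+k^2\mathcal H).$$

By Jensen's inequality and smoothness, the average second moment of the lag is at most $2L^2\eta^2(d/\beta_2+2\mathcal H/\beta_2^2)$. Adding the two bounds and doubling proves (2).

**Version (v2).** Let $\mathbf e_t=\frac1n\sum_j\mathbf m_t^j-\nabla f(\mathbf x_t)$ and $\bar\zeta_t(\mathbf x)=\frac1n\sum_j\zeta_j(\mathbf x;\xi_t^j)$. For $t\ge2$,

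$$\mathbf e_t=(1-\beta_2)\mathbf e_{t-1}+\beta_2\bar\zeta_t(\mathbf x_t)+(1-\beta_2)\big(\bar\zeta_t(\mathbf x_t)-\bar\zeta_t(\mathbf x_{t-1})\big).$$

The same identity with $\beta_1$ in place of $\beta_2$ gives $\bar{\mathbf v}_t-\nabla f(\mathbf x_t)$. The noise terms are centered and independent across nodes, so

$$\mathbb E\|\mathbf e_t\|^2\le(1-\beta_2)\mathbb E\|\mathbf e_{t-1}\|^2+\frac{2(\beta_2^2\sigma^2+L^2\eta^2d)}n,$$

$$\mathbb E\|\bar{\mathbf v}_t-\nabla f(\mathbf x_t)\|^2\le\mathbb E\|\mathbf e_{t-1}\|^2+\frac{2(\beta_2\sigma^2+L^2\eta^2d)}n.$$

Sum the first inequality, use $\mathbb E\|\mathbf e_1\|^2\le\sigma^2/(nB_0)$, and substitute into the second. This proves (3). ∎

## Appendix B. Proof of Theorem 1

Let $R=\delta/\sqrt n$ and $Z=n^{-1/2}\sum_jU_j$. By (5), the response is $h(\bar y)=\operatorname{sign}(\bar y)\Pr(|Z|\le|\bar y|/R)$.

The density of $Z$ is even and unimodal, so $h$ is concave on $[0,\infty)$. Chebyshev's inequality gives $h(R)\ge11/12$. Ball (1986) proves that the density of $\sum_ja_jU_j$ is at most $\sqrt2$ whenever $\sum_ja_j^2=1$. Therefore

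$$\tfrac{11}{12}\min\{1,|y|/R\}\le|h(y)|\le3\min\{1,|y|/R\}.\tag{7}$$

Define $\psi(y)=y^2/\max\{R,|y|\}$. We claim that for all real $g$ and $e$,

$$g\,h(g+e)\ge\tfrac13\psi(g)-5\psi(e).$$

If $|e|\le|g|/2$, then (7) gives $g\,h(g+e)\ge\frac{11}{24}\psi(g)$. Otherwise $\psi(g)\le4\psi(e)$. The product $g\,h(g+e)$ can be negative only when $|g|\le|e|$ and $|g+e|\le|e|$, so it is always at least $-3\psi(e)$. This proves the claim.

Let $\Psi=\frac1T\sum_{t,i}\mathbb E\,\psi([\nabla f(\mathbf x_t)]_i)$. Applying the claim to each coordinate in (1) gives

$$\Psi\le3\Gamma+15\min\{\mathcal E/R,\sqrt{d\mathcal E}\}.\tag{8}$$

By (7), we also have $R^2h(g+e)^2\le18(R\psi(g)+e^2)$. Together with (8), this yields

$$R^2\mathcal H\le54R\Gamma+288\,\mathcal E.\tag{9}$$

We now show that $\Psi=\mathcal O(\Gamma)$, using $\sigma^2/n\le dR^2$.

Suppose first that $\beta_2=70L\eta/R$. The first three terms in parentheses in (2) are at most $R\Delta/(70\eta T)$, $70RL\eta d$ and $RL\eta d/70$. The fourth is $R^2\mathcal H/4900$. Since $8\cdot288/4900<1/2$, inequality (9) gives $\mathcal E\le\mathcal O(R\Gamma)+\mathcal E/2$. Thus $\mathcal E/R=\mathcal O(\Gamma)$.

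Otherwise $\beta_2=1$ and $R\le70L\eta$. Then (2) and $\mathcal H\le d$ give $\mathcal E=\mathcal O(L^2\eta^2d)$, so $\sqrt{d\mathcal E}=\mathcal O(\Gamma)$. In both cases, (8) gives $\Psi=\mathcal O(\Gamma)$.

Finally, $|y|\le\psi(y)+\sqrt{R\psi(y)}$ and $\psi(\|\mathbf g\|)\le\sum_i\psi(g_i)$. By the Cauchy–Schwarz inequality,

$$\mathcal G_1\le\Psi+\sqrt{dR\Psi},\qquad\mathcal G_2\le\Psi+\sqrt{R\Psi}.$$

Substituting $\Gamma=2\sqrt{dL\Delta/T}$ and $dR^2\le16V/n$ finishes the proof. ∎

## Appendix C. Proof of Theorem 2

By (4), $\Phi\equiv\kappa\bar y+\frac{2\pi}q\sum_jU_j\pmod{2\pi}$. Since $\mathbb Ee^{2\pi iU_j/q}=\frac q\pi\sin\frac\pi q$, we get $\mathbb E[s\mid\kappa]=\rho\sin(\kappa\bar y)$. Also, $\mathbb E[\sin(\kappa y)\mid R]=yR/(y^2+R^2)$. Integrating over $R$ shows that the response is $h(\bar y)$, where

$$h(y)=\gamma\Big(\arctan\frac y{R_0}-\arctan\frac y{R_1}\Big),\qquad\gamma=\frac\rho{\ln(R_1/R_0)}=\frac\rho{\ln(12\sqrt d\,T)}\le1.$$

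Thus $h(y)$ has the sign of $y$ and $|h(y)|\le2\gamma$. Moreover, $|h(y)|\ge\gamma/4$ when $R_0\le|y|\le R_1/2$.

Since $\nu\le1$, every iterate satisfies

$$\|\nabla f(\mathbf x_t)\|\le\sqrt{2L\Delta}+L\eta\sqrt d\,T\le R_1/4.$$

For $|g|\le R_1/4$ and any $e$, we claim that

$$g\,h(g+e)\ge\gamma\big(|g|/4-3|e|-R_0\big).$$

If $|e|\le|g|/2$ and $|g|\ge2R_0$, the left side is at least $\gamma|g|/4$. Otherwise $|g|\le2|e|+2R_0$, so the right side is at most $-2\gamma|e|$. The left side is at least $-2\gamma|e|$, because it can be negative only when $|g|\le|e|$. This proves the claim, and (1) gives

$$\mathcal G_1\le4\Gamma/\gamma+12\sqrt{d\mathcal E}+4dR_0.$$

Our parameters satisfy $\Gamma\le2\sqrt{d\tau}/\nu$, $dR_0=\sqrt{d\tau}$ and $L^2\eta^2d=\tau\nu^2$. In part 1, each term in parentheses in (2) is at most $\tau/\nu^2$, using $\mathcal H\le d$. In part 2, the same holds for (3). Hence $\mathcal G_1=\mathcal O(\sqrt{d\tau}/(\gamma\nu))$, and substituting $\nu$ gives both bounds.

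Lastly, $\rho\ge(1-\pi^2/(6q^2))^n\ge1-\pi^2/24>1/2$ when $q\ge2\sqrt n$. ∎

## Appendix D. Proof of Theorem 3

Rescale so that $G=2$. Let $\mu(y)=\cos^2(\pi y/2)$ on $[-1,1]$, and $\mu=0$ elsewhere. This is an even, log-concave, continuously differentiable density. Its $k$-fold convolution $p_k$ satisfies $\max p_k=p_k(0)=\Theta(k^{-1/2})$, by the local limit theorem for bounded densities.

Let $\mathbf z$ consist of $n$ independent draws from $\mu$, conditioned to have sum zero. Define

$$F_\theta(s)=\int_{\mathbb R^{n-1}}H(\mathbf y)\prod_{j=1}^n\mu(y_j-\theta)\,dy_1\cdots dy_{n-1},\qquad y_n=s-\sum_{j<n}y_j.$$

Then $\mathbb EH(\mathbf z+\theta\mathbf 1)=F_\theta(n\theta)/p_n(0)$. It suffices to prove, for every $s$,

$$|F_\theta(s)-F_0(s)|=\mathcal O(|\theta|),\tag{10}$$

$$|F_0(s)-F_0(0)|=\mathcal O\big(|s|\,q\sqrt{\ln q}/n+q\rho\big).\tag{11}$$

Both bounds are preserved by averaging over the seed, so we may assume that the scheme is deterministic.

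**Step 1: shifting the density.** Let $X_1,\dots,X_n$ be independent with density $\mu$, and let $S=\mu'/\mu$. Then $\mathbb ES(X_j)=0$ and $\mathbb ES(X_j)^2=\pi^2$. Differentiating $\prod_j\mu(y_j-\theta)$ in $\theta$ multiplies it by $-\sum_jS(y_j-\theta)$.

Split this sum into two nearly equal halves. Since $|H|\le1$, the contribution of a half $I$ to $|\partial_\theta F_\theta(s)|$ is at most

$$\mathbb E\Big[\Big|\sum_{j\in I}S(X_j)\Big|\;p_{n-|I|}\Big(s-n\theta-\sum_{j\in I}X_j\Big)\Big]\le\pi\sqrt{|I|}\,\max p_{n-|I|}=\mathcal O(1).$$

Integrating in $\theta$ proves (10).

**Step 2: every ballot damps every frequency.** Let $X$ have density $\mu$, and define

$$\phi_{j,c}(\kappa)=\mathbb E\big[e^{i\kappa X}\mathbb 1\{Q^j(X)=c\}\big],\qquad B_j(\kappa)=\sum_{c=0}^{q-1}|\phi_{j,c}(\kappa)|.$$

The function $F_0$ is a signed sum, over ballot vectors, of the convolutions of the functions $\mu\cdot\mathbb 1\{Q^j=c_j\}$. It is therefore continuous, and its Fourier transform satisfies

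$$|\widehat F_0(\kappa)|=\Big|\sum_{c_1,\dots,c_n}Q^0(c_1,\dots,c_n)\prod_j\phi_{j,c_j}(\kappa)\Big|\le\prod_jB_j(\kappa).$$

The Cauchy–Schwarz inequality and Plancherel's theorem give

$$\int B_j(\kappa)^2\,d\kappa\le2\pi q\int\mu^2\le2\pi q.\tag{12}$$

Since $B_j\le1$, the transform $\widehat F_0$ is integrable, and Fourier inversion holds at every point.

Fix $j$ and $\kappa\ne0$, and let $\alpha_c=\arg\phi_{j,c}(\kappa)$. Let $Y\in[0,\pi]$ be the circular distance from $\kappa X$ to the nearest $\alpha_c$. Then

$$B_j(\kappa)=\mathbb E\cos\big(\kappa X-\alpha_{Q^j(X)}\big)\le\mathbb E\cos Y.$$

The sum of a unimodal density over a grid of spacing $r$ is at most $1/r$ plus the maximum of the density. Hence $\kappa X\bmod2\pi$ has density at most $1/(2\pi)+1/|\kappa|$. A union bound over $q$ arcs gives

$$\Pr(Y\le y)\le\frac y{y_\kappa},\qquad y_\kappa=\frac\pi q\cdot\frac{|\kappa|}{|\kappa|+2\pi}.$$

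So $Y$ stochastically dominates a uniform variable on $[0,y_\kappa]$. As the cosine decreases on $[0,\pi]$,

$$B_j(\kappa)\le\frac{\sin y_\kappa}{y_\kappa}\le e^{-y_\kappa^2/6}.$$

Put $N=n/q^2\ge5\ln q$. We have $y_\kappa\ge|\kappa|/(4q)$ for $|\kappa|\le2\pi$, and $y_\kappa\ge\pi/(2q)$ otherwise. Thus

$$|\widehat F_0(\kappa)|\le e^{-N\kappa^2/96}+e^{-2N/5}.\tag{13}$$

For $|\kappa|\ge2\pi N$, we have $\pi/q-y_\kappa\le\pi/(qN)$. The derivative of $-\ln(\sin y/y)$ is $1/y-\cot y$, which is at most $y/2$ on $(0,\pi/2]$. Hence $(\sin y_\kappa/y_\kappa)^n\le e^{\pi^2/2}\rho$ in this range. Since $\sin y_\kappa/y_\kappa\ge2/\pi$, any product of $n-2$ factors $B_j(\kappa)$ is $\mathcal O(\rho)$. Applying (12) to the remaining two factors gives

$$\int_{|\kappa|\ge2\pi N}|\widehat F_0(\kappa)|\,d\kappa=\mathcal O(q\rho).\tag{14}$$

**Step 3: summing over frequencies.** Fix a Schwartz function $\chi$ with $0\le\widehat\chi\le1$ and $\widehat\chi=1$ on $[-1,1]$. Let $W=\sqrt{96\ln q/N}$ and $\chi_W(s)=W\chi(Ws)$. Since $|F_0|\le p_n(0)$, the function $F_0*\chi_W$ has Lipschitz constant at most

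$$W\|\chi'\|_{L^1}\,p_n(0)=\mathcal O\big(q\sqrt{\ln q}/n\big).$$

By Fourier inversion, the values of $F_0-F_0*\chi_W$ at $s$ and $0$ differ by at most

$$\frac1{2\pi}\int_{|\kappa|\ge W}\min\{2,|\kappa s|\}\,|\widehat F_0(\kappa)|\,d\kappa.$$

By (14), the range $|\kappa|\ge2\pi N$ contributes $\mathcal O(q\rho)$. By (13) and $e^{-N/5}\le1/q$, the remaining range contributes at most

$$|s|\Big(\frac{96}{Nq}+\frac{4\pi^2N^2e^{-N/5}}q\Big)=\mathcal O\Big(\frac{|s|}{Nq}\Big)=\mathcal O\Big(\frac{|s|q}n\Big).$$

This proves (11). Taking $s=n\theta$ in (10) and (11), and dividing by $p_n(0)$, completes the proof. ∎

## Appendix E. Proof of Theorem 4

Translate so that $\mathbf x_1=0$, and put

$$\theta=\frac{10\epsilon}d\le\frac G2,\qquad w=\frac{2\theta}L,\qquad D=\frac\Delta{d\theta},\qquad K=\frac Dw=\frac{dL\Delta}{200\epsilon^2}.$$

With $C_1=120000$, condition (6) reads $K\ge600\,\ell\,(1+a^2T)$.

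**The instances.** For a center $p\in(0,D]$, let $\varphi'(u)$ be $\theta(u-p)/w$ clipped to $[-\theta,\theta]$. We call the interval $(p-w,p+w)$ the *well*. Group the coordinates into $\lfloor d/2\rfloor\ge d/3$ pairs $(x',x'')$. For $|\alpha|\le1$ and $\mathbf z',\mathbf z''\in\mathcal Z$, define

$$f_j(\mathbf x)=\sum_{\text{pairs}}\big[\varphi(x'-\alpha x'')+z'_jx'+z''_jx''\big].$$

The function $\varphi$ is $(L/2)$-smooth, so each $f_j$ is $L$-smooth. Its partial derivatives are bounded by $G$. The linear terms cancel in $f$, whose initial gap is at most $d\theta D=\Delta$. With exact gradients, this is a simple instance satisfying Assumption 4. Induction shows that (v2) has $\mathbf v_t^j=\nabla f_j(\mathbf x_t)$ for all $t$.

Outside the well, $|\partial f/\partial x'|=\theta$. So it suffices to choose the instance such that, for each pair, $X_t=x'_t-\alpha x''_t$ spends at least $T/3$ rounds outside the well in expectation. Then $\mathcal G_1\ge d\theta/9>\epsilon$. We take $\alpha=0$ and $\mathbf z''=0$ unless stated otherwise. In that case $X_t\in\eta\mathbb Z$.

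Let $\mathbf z$ be the random vector of Theorem 3. Reflecting an instance through the origin has the same effect as replacing $H(\mathbf y)$ by $-H(-\mathbf y)$, and this replacement preserves monotonicity. Since $\mathbf z$ is symmetric, we may assume $\mathbb EH(\mathbf z)\ge0$. Theorem 3 and $H\ge-1$ give

$$\mathbb EH(\mathbf z+\vartheta\mathbf 1)\ge-a\qquad\text{for all }|\vartheta|\le\theta.\tag{15}$$

In particular, there is $\mathbf z^\circ\in\mathcal Z$ with $H(\mathbf z^\circ-\theta\mathbf 1)\ge-a$.

**Case 1: $\eta\ge2w$.** Take $p=w$ and $\mathbf z'=0$. The well contains no point of $\eta\mathbb Z$, so it is never visited.

In the remaining cases $\eta<2w$. Let $p$ be the largest odd multiple of $\eta/2$ not exceeding $D$. Then $p-w\ge D-3w\ge D/2$.

**Case 2: $\eta\le128aw\ell$.** Take $\mathbf z'=\mathbf z^\circ$, and stop $X_t$ when it first reaches $[D/2,\infty)$. Until then, the input of the vote is $\mathbf z^\circ-\theta\mathbf 1$ in both (v1) and (v2). Each increment has conditional mean at most $\eta a$ and conditional variance at most $\eta^2$.

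The positive part of the stopped process at time $T$ therefore has mean at most $\eta(aT+\sqrt T)$. By Markov's inequality, the well is reached with probability at most

$$\frac{2\eta(aT+\sqrt T)}D\le\frac{256\,\ell\,(a^2T+a\sqrt T)}K\le\frac{384\,\ell\,(1+a^2T)}K<\frac23.$$

**Case 3: $128aw\ell<\eta<2w$.** Let $b=a+4\eta/D$. We distinguish two subcases.

*(a) Some vote is strongly wrong.* Suppose that $\vartheta H(\mathbf z^*+\vartheta\mathbf 1)<-\theta b$ for some $\mathbf z^*\in\mathcal Z$ and $|\vartheta|\le\theta$. Take $\alpha=\vartheta/\theta$, $\mathbf z'=\mathbf z^\circ$ and $\mathbf z''=\mathbf z^*$.

While $X_t<D/2$, the two votes of a pair have inputs $\mathbf z^\circ-\theta\mathbf 1$ and $\mathbf z^*+\vartheta\mathbf 1$. Each increment of $X_t$ then lies in $[-2\eta,2\eta]$ and has conditional mean

$$-\eta H(\mathbf z^\circ-\theta\mathbf 1)+\eta\alpha H(\mathbf z^*+\vartheta\mathbf 1)\le\eta(a-b)=-\frac{4\eta^2}D.$$

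By Hoeffding's lemma, the stopped process $e^{2X_t/D}$ is a supermartingale. Hence $X_t$ ever reaches $D/2$ with probability at most $e^{-1}<2/3$.

*(b) No vote is strongly wrong.* Write $H^\pm=\max\{\pm H,0\}$, and let $0<|\vartheta|\le\theta$. If $\vartheta>0$, then $H^-(\mathbf z+\vartheta\mathbf 1)\le b\theta/\vartheta$. If $\vartheta<0$, then $H^+(\mathbf z+\vartheta\mathbf 1)\le b\theta/|\vartheta|$, and we combine $H^-=H^+-H$ with (15). In both cases,

$$\mathbb EH^-(\mathbf z+\vartheta\mathbf 1)\le\frac{2b\theta}{|\vartheta|}.\tag{16}$$

Let $m$ be the number of lattice sites $k\eta$ in the well, so that $m\le4w/\eta\le1/a$. Let $I$ index these sites together with the $m$ sites immediately to their left. All these sites are positive, because $D>7w$.

At the left sites, $|\varphi'|=\theta$. In the well, $|\varphi'|$ takes each value $(i+\frac12)\eta\theta/w$ twice, for $0\le i<m/2$. Put $a_k=H^-(\mathbf z+\varphi'(k\eta)\mathbf 1)$. By (16),

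$$\mathbb E\sum_{k\in I}a_k\le2b\Big(m+\frac{4w}\eta\ln(em)\Big)\le16\,\ell\Big(\frac{aw}\eta+\frac4K\Big)\le\frac14.$$

Choose $\mathbf z'$ to be a realization of $\mathbf z$ with $\sum_{k\in I}a_k\le1/4$.

Let $N_k=\sum_{t=1}^T\Pr(X_t=k\eta)$. From site $k$, the walk moves left with probability at least $(1-a_k)/2$ and right with probability at most $(1+a_k)/2$. It starts at $0$, so for $k\ge1$ it crosses from $k$ to $k-1$ no more often than from $k-1$ to $k$. Taking expectations, we get

$$(1-a_k)N_k\le(1+a_{k-1})N_{k-1}\qquad(k-1,k\in I).$$

Thus $N_{k-1}\ge(1-a_k)(1-a_{k-1})N_k$. Iterating $m$ times from any site $k$ in the well gives

$$N_{k-m}\ge\Big(1-2\sum_{i\in I}a_i\Big)N_k\ge\frac12N_k.$$

The expected time outside the well is therefore at least half the expected time inside it. Hence it is at least $T/3$.

**Monotone schemes.** Set $\ell=1$. Cases 1 and 2 are unchanged. In Case 3, take $\alpha=0$ and $\mathbf z'=\mathbf z^\circ$. In both versions, $\mathbf v_t^j$ is a convex combination of current and past local gradients, with the same weights on all nodes.

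The input of the vote is thus $\mathbf z^\circ+\vartheta_t\mathbf 1$ with $|\vartheta_t|\le\theta$. By monotonicity, its response is at least $-a$ whatever the history. The crossing argument above applies with $a_k=a$, since $\sum_{k\in I}a_k\le8aw/\eta<1/4$. ∎

## Appendix F. Proof of Corollary 1

Part 1 is Theorem 2 with $\sigma=0$.

For part 2, the hypothesis gives $q\le\sqrt n$ and $n\ge5q^2\ln q$, as well as

$$\rho\le e^{-\pi^2n/(6q^2)}\le(nT)^{-8}.$$

Hence $C_0q\sqrt n\rho\le\frac12T^{-1/2}$ once $T$ exceeds an absolute constant. Set $a=T^{-1/2}$ and $\epsilon^2=dL\Delta/(2C_1\ln(e/a))$, so that (6) holds. Choose $G$ large enough that $\epsilon\le dG/20$ and $A(10\epsilon/d)\le a$. Theorem 4 then gives an instance with $\mathcal G_1>\epsilon=\Omega(\sqrt{dL\Delta/\ln T})$. ∎
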